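# The Optimal Loss of Homeomorphic Projection for Ensuring Neural-Network Solution Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks (NNs) predict solutions of constrained optimization problems quickly, but the predictions may be infeasible. Homeomorphic projection repairs them with an invertible NN (INN) that maps the unit ball approximately onto the constraint set. Its known loss bound has leading term $D(\epsilon_{\rm pre}+2\epsilon_{\rm inn})$, where $D$ is the distortion of the INN, $\epsilon_{\rm pre}$ is the prediction error, and $\epsilon_{\rm inn}$ is the approximation error. We prove that the optimal leading term is $D\lambda$, where $\lambda$ is the largest root of

$$\sin(\epsilon_{\rm pre}/\lambda)+(\epsilon_{\rm inn}/\lambda)^2=1 .$$

Specifically, (i) a one-dimensional search attains this loss, and (ii) for large $D$, any randomized black-box method that improves on it by a fixed fraction needs exponentially many queries in the dimension. We also reduce the number of bisection steps from logarithmic to doubly logarithmic, which is optimal for deterministic methods that use feasibility tests and do not know the errors.

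**Keywords:** constrained optimization, feasibility, distortion, bisection, query complexity

## 1. Introduction

Many engineering systems, such as power grids, must solve a constrained optimization problem whenever their inputs change. A trained NN can supply an approximate solution far faster than an iterative solver. Since a small prediction error may violate a constraint, the prediction must be repaired before use. The repair should be fast and should stay close to the optimum.

*Homeomorphic projection* (HP), due to Liang, Chen, and Low (2023, 2024), provides such a repair for a broad class of non-convex sets. It pulls the prediction back through an INN and bisects toward the center of the ball. Their main result (Liang et al., 2024, Theorem 10) guarantees feasibility and bounds the optimality loss. It leaves open whether the bound is tight, and whether a more elaborate use of the same INN could do better.

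We answer both questions, with the following contributions:

▷ In Sec. 4, we introduce an effective error $\lambda\le\frac2\pi\epsilon_{\rm pre}+\epsilon_{\rm inn}$ and a graded bisection that needs no knowledge of the errors or the distortion.

▷ In Sec. 5.1, we prove a loss bound with leading term $D\lambda$ under no additional assumptions. For the original algorithm, it is strictly smaller than the earlier bound for all parameter values. With grading, the diameter-dependent error decays doubly exponentially.

▷ In Sec. 5.2, we prove a matching lower bound for every ratio $\epsilon_{\rm inn}/\epsilon_{\rm pre}$. It covers randomized methods with access to derivatives of the mapping and the constraints.

**Table 1:** Guarantees for feasibility recovery with a valid INN. Here $W$ is the diameter of the constraint set plus $\epsilon_{\rm pre}$.

| | Leading term of the loss | Steps to come within a constant factor |
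|---|---|---|
| Liang et al. (2024) | $D(\epsilon_{\rm pre}+2\epsilon_{\rm inn})$ | $\mathcal O(\log(W/\lambda))$ |
| **Upper bound (Theorem 4)** | $D\lambda$ | $\mathcal O(\log\log(W/\lambda))$ |
| **Lower bounds (Theorem 5, Proposition 7)** | $D\lambda$, with $e^{o(n)}$ queries | $\Omega(\log\log(W/\lambda))$ |

## 2. Related Work

**Homeomorphism approach.** The closest work is Liang et al. (2024). We use its setting, its search ray, and its device of an auxiliary boundary point between the prediction and the optimum. Liu et al. (2025) use a homeomorphism to optimize over convex sets without projections. Chzhen and Donti (2026) replace the INN by an autoencoder, trading provable guarantees for speed.

**Interior-point approach.** Radial maps enforce convex constraints (Tordesillas et al., 2023; Schneider and Kuhn, 2026). Bisection Projection (Liang and Chen, 2025) handles compact sets with non-empty interior by searching toward a learned interior point. Its loss is controlled by the eccentricity of that point, a different parameter from those studied here.

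**Iterative repair.** DC3 (Donti et al., 2021), FSNet (Nguyen and Donti, 2025), and HardNet++ (Goertzen et al., 2026) reduce violations using derivatives of the constraints. Their convergence requires regularity beyond our setting. Repair steps of this kind fall within the query model of our lower bound.

**Search and lower-bound techniques.** Bisection on a logarithmic scale is a known way to obtain doubly logarithmic cost; see, e.g., Carmon and Hinder (2022). We adapt it to the signed distance from the unit sphere. Hiding a random direction is a standard method in oracle complexity (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016).

To our knowledge, none of these works improves the loss bound of Liang et al. (2024) in its setting or gives a lower bound there. Our new ingredients are a sharp inequality for paths avoiding two balls and a bi-Lipschitz construction that attains it.

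## 3. Settings and Open Issue

Consider the problem

$$\min_{x\in\mathbb R^n} f(x,\theta)\quad\text{s.t.}\quad x\in\mathcal K_\theta=\{x: g(x,\theta)\le0\},$$

with $f,g$ continuous and $\mathcal K_\theta$ compact. Our results hold for each input $\theta$, so we omit it. Norms are Euclidean, $\mathcal B$ is the closed unit ball, $\mathrm{d_H}$ is the Hausdorff distance, and $x^*$ is an optimal solution. The *loss* of a point $x$ is $\|x-x^*\|$.

**Definition 1 (Instance).** *An $(\epsilon_{\rm pre},\epsilon_{\rm inn},D)$-instance consists of such a problem, a prediction $\tilde x\notin\mathcal K$, and a homeomorphism $\Phi$ of $\mathbb R^n$ such that:*

- *$\|\tilde x-x^*\|\le\epsilon_{\rm pre}$;*
- *$\Phi$ is valid, meaning $\Phi(0)\in\mathcal K$, and $\mathrm{d_H}(\Phi(\partial\mathcal B),\partial\mathcal K)\le\epsilon_{\rm inn}$;*
- *$\Psi=\Phi^{-1}$ has distortion at most $D$ on $\mathcal Y=\mathcal K+\max\{\epsilon_{\rm pre},\epsilon_{\rm inn}\}\mathcal B$. That is, for some $\kappa>0$,*

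$$\frac{\kappa}{D}\|x-x'\|\le\|\Psi(x)-\Psi(x')\|\le\kappa\|x-x'\|\qquad(x,x'\in\mathcal Y).\tag{1}$$

These are the hypotheses of Liang et al. (2024, Theorem 10), except that $\mathcal K$ need not be homeomorphic to a ball. We write

$$E=\epsilon_{\rm pre}+2\epsilon_{\rm inn},\qquad W=\operatorname{diam}(\mathcal K)+\epsilon_{\rm pre}.$$

### 3.1 Open Issue: The Best Achievable Loss

The theorem of Liang et al. states that $k$ bisection steps return a feasible point with loss at most

$$\epsilon_{\rm pre}+DE+2^{-k}DW.\tag{2}$$

For an $m$-layer INN, the run-time is $\mathcal O(k(mn^2+G))$, where $G$ is the cost of a feasibility test. We ask how much of (2) an efficient method can remove.

## 4. Effective Error and Graded Bisection

### 4.1 Effective Error

**Definition 2 (Effective error).** *For $a>0$ and $b\ge0$, let $\lambda(a,b)$ be the unique $L>b$ satisfying*

$$L\arcsin(1-b^2/L^2)=a.\tag{3}$$

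*We abbreviate $\lambda=\lambda(\epsilon_{\rm pre},\epsilon_{\rm inn})$.*

The left side of (3) increases strictly from $0$ to $\infty$ on $(b,\infty)$, so $\lambda(a,b)$ is well defined. Equivalently, it is the largest root of $\sin(a/L)+(b/L)^2=1$.

**Proposition 3.** *We have $\lambda(ta,tb)=t\lambda(a,b)$ for $t>0$, and*

$$\max\{2a/\pi,\ b\}\le\lambda(a,b)\le 2a/\pi+b.$$

See Appendix A for the proof. For example, if both errors equal $\epsilon$, then $\lambda\approx1.57\epsilon$, whereas $E=3\epsilon$.

### 4.2 Graded Bisection

When the INN is accurate, the pulled-back constraint boundary lies near the unit sphere. Algorithm 1 therefore resolves radii near $1$ more finely than others. The choice $\eta=0$ gives the ordinary homeomorphic bisection of Liang et al.

---

**Algorithm 1** Graded homeomorphic bisection.

**Input:** prediction $\tilde x\notin\mathcal K$, valid mapping $\Phi$, step count $k\ge1$, grading $\eta\ge0$.

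1. Compute $\tilde r=\|\Psi(\tilde x)\|$ and $e=\Psi(\tilde x)/\tilde r$.
2. If $\eta=0$, let $r(s)=s$. Otherwise let
$$r(s)=1+\tau\sinh s,\qquad \tau=\frac{\tilde r}{2\sinh(2^{k-1}\ln(1+\eta))}.$$
3. Set $s_l=r^{-1}(0)$ and $s_u=r^{-1}(\tilde r)$.
4. Repeat $k$ times: put $s=(s_l+s_u)/2$. If $\Phi(r(s)e)\in\mathcal K$, set $s_l\leftarrow s$; otherwise set $s_u\leftarrow s$.

**Return** $\hat x^k=\Phi(r(s_l)e)$.

---

## 5. Performance Analysis

### 5.1 Feasibility, Optimality, and Run-time

**Theorem 4.** *On every $(\epsilon_{\rm pre},\epsilon_{\rm inn},D)$-instance, the output of Algorithm 1 is feasible and satisfies*

$$\|\hat x^k-x^*\|\le\min\{D\lambda+E,\ DE\}+D\epsilon^k_{\rm bis},\tag{4}$$

*where*

$$\epsilon^k_{\rm bis}=\begin{cases}2^{-k}W,&\eta=0,\\ \eta\,\epsilon_{\rm inn}+(1+\eta)^{1-2^{k-1}}W,&\eta>0.\end{cases}$$

*The algorithm uses one evaluation of $\Psi$, at most $k+1$ evaluations of $\Phi$, and $k$ feasibility tests. For an $m$-layer INN, its run-time is $\mathcal O(k(mn^2+G))$.*

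The proof is given in Appendix B. Two **remarks** follow.

First, for $\eta=0$, the bound (4) is smaller than (2) by at least $\epsilon_{\rm pre}$, for every $D$ and $k$. For large $D$, the leading term falls from $D(\epsilon_{\rm pre}+2\epsilon_{\rm inn})$ to at most $D(\frac2\pi\epsilon_{\rm pre}+\epsilon_{\rm inn})$.

Second, the gain comes from applying (1) along a whole path. Near $x^*$ there is a short path from $\tilde x$ to $\Phi(\partial\mathcal B)$. If the loss is large, every point of this path is far from the output. Its pullback must then detour around the pulled-back output, and (3) records the length of the shortest detour.

### 5.2 Matching Lower Bounds

A *black-box method* is a possibly randomized, adaptive algorithm that receives $\tilde x$, the objective $f$, and the numbers $\epsilon_{\rm pre},\epsilon_{\rm inn},D$. A *query* names a point and one of the functions $\Phi,\Psi,g$. The answer is the value of that function at the point, together with all derivatives that exist there. Computation between queries is unrestricted.

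**Theorem 5.** *Let $\epsilon_{\rm pre}>0$, $\epsilon_{\rm inn}\ge0$, and $\gamma\in(0,1)$. There are $c,D_0>0$, depending only on $\gamma$ and $\epsilon_{\rm inn}/\epsilon_{\rm pre}$, such that the following hold for all $D\ge D_0$ and $n\ge2$:*

- *For every black-box method making at most $N$ queries, there is an $(\epsilon_{\rm pre},\epsilon_{\rm inn},D)$-instance on which its output $\hat x$ satisfies*
$$\Pr\big[\hat x\in\mathcal K\ \text{ and }\ \|\hat x-x^*\|\le(1-\gamma)D\lambda\big]\le2(N+1)e^{-c(n-1)}.$$
- *There is such an instance on which Algorithm 1 has loss greater than $(1-\gamma)D\lambda$ for every $k$ and $\eta$.*

*In these instances, $\mathcal K$ is homeomorphic to $\mathcal B$ and (1) holds on all of $\mathbb R^n$.*

The proof is given in Appendix C. The two theorems together identify a sharp threshold.

**Corollary 6.** *Fix the errors and $\gamma\in(0,1)$, and let $D$ be sufficiently large. A feasible point with loss at most $(1+\gamma)D\lambda$ can be found with*

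$$\mathcal O\big(\log(2/\gamma)+\log\log(4+W/\lambda)\big)$$

*queries. Finding one with loss at most $(1-\gamma)D\lambda$, with probability at least $1/2$ on every instance, requires $e^{\Omega(n)}$ queries.*

**Proof.** Take $\eta=\gamma/3$ and the least $k\ge1$ with $(1+\eta)^{1-2^{k-1}}W\le\gamma\lambda/3$. Proposition 3 gives $\epsilon_{\rm inn}\le\lambda$ and $E\le4\lambda$. Hence (4) proves the first claim for $D\ge12/\gamma$. The second claim follows from Theorem 5. ∎

In particular, neither coefficient in $\frac2\pi\epsilon_{\rm pre}+\epsilon_{\rm inn}$ can be lowered by a method making polynomially many queries. The double logarithm is also necessary when the errors are unknown.

**Proposition 7.** *Let $\Phi$ be the identity, $\|\tilde x\|=1$, $\mathcal K=(1-\epsilon)\mathcal B$, and $x^*=(1-\epsilon)\tilde x$, giving an $(\epsilon,\epsilon,1)$-instance. Suppose a deterministic method learns about $\epsilon$ only through at most $k$ feasibility tests. If, for some $C,\zeta\ge0$, it returns a feasible point with loss at most $C\epsilon+\zeta$ for every $\epsilon\in(0,\frac12]$, then $\zeta>\frac12(C+3)^{-2^k}$.*

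See Appendix A for the proof.

### 5.3 Scope and Limitations

**Query budget.** Theorem 5 needs an exponential restriction on $N$. To see this, take an $(\epsilon_{\rm pre}/D)$-net of $\tilde x+\epsilon_{\rm pre}\mathcal B$ with at most $(1+2D)^n$ points. Repair each infeasible net point by Algorithm 1 with $\eta=0$, and return the candidate nearest to $\tilde x$. By (4), some candidate has loss at most $\epsilon_{\rm pre}+2D\epsilon_{\rm inn}+2^{-k}DW$. The selection adds at most $2\epsilon_{\rm pre}$. For $\epsilon_{\rm inn}=0$ and large $k$, this removes the dependence on $D$.

**Limitations.** Our bounds match to leading order as $D\to\infty$; we do not determine the optimum for each finite $D$. Theorem 5 concerns general bi-Lipschitz mappings accessed through queries. It does not exclude gains from convexity, from inspecting network weights, or from additional learned information about the instance. Run-times count real arithmetic and elementary functions at unit cost.

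## 6. Conclusions and Future Directions

The best loss attainable by efficient black-box feasibility recovery is $(1+o(1))D\lambda$ as $D\to\infty$. A search along one ray attains it in doubly logarithmically many steps. Natural next questions are the exact optimum at small distortion and the analogous law when the ball is replaced by a cube.

## Appendix A. Proof for Propositions

### A.1 Proof for Proposition 3

Homogeneity and the lower bound follow directly from (3). For the upper bound, let $L=\lambda(a,b)$ and $t=b/L\in[0,1)$. Convexity of $\arcsin$ on $[0,1]$ gives $\arcsin(t/\sqrt2)\le\pi t/4$. Therefore

$$a/L=\arcsin(1-t^2)=\frac\pi2-2\arcsin\frac t{\sqrt2}\ge\frac\pi2(1-t),\tag{5}$$

which rearranges to $L\le2a/\pi+b$. ∎

### A.2 Proof for Proposition 7

Suppose otherwise. The numbers $\epsilon_j=\frac12(C+3)^{-j}$, for $0\le j\le2^k$, are then all at least $\zeta$. By feasibility and the loss bound, the output for $\epsilon_j$ has distance from $\tilde x$ in $[\epsilon_j,(C+2)\epsilon_j]$. These $2^k+1$ intervals are disjoint, but the method has at most $2^k$ possible outputs. ∎

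## Appendix B. Proof for Theorem 4

Put $a=\kappa\epsilon_{\rm pre}$ and $b=\kappa\epsilon_{\rm inn}$.

### B.1 Feasibility

Validity and $\tilde x\notin\mathcal K$ imply $\tilde r>0$. Initially $\Phi(r(s_l)e)$ is feasible and $\Phi(r(s_u)e)$ is infeasible. Each step preserves both properties, so $\hat x^k\in\mathcal K$.

By continuity, the final interval contains some $\hat s$ such that

$$\hat x=\Phi(\hat re)\in\partial\mathcal K,\qquad \hat r=r(\hat s)\in[0,\tilde r].$$

### B.2 Optimality

Choose $x'\in\partial\mathcal K$ on the segment $[\tilde x,x^*]$. Choose $p',\hat p\in\Phi(\partial\mathcal B)$ within $\epsilon_{\rm inn}$ of $x'$ and $\hat x$, respectively. All these points belong to $\mathcal Y$, so (1) gives

$$\|\hat re-\Psi(\hat p)\|\le b,\qquad|\hat r-1|\le b,\qquad\|\Psi(x')\|\le1+b.\tag{6}$$

**Projection error, first bound.** The polygonal path $\tilde x\to x'\to p'$ lies in $\mathcal Y$. Its image under $\Psi$ runs from $\tilde re$ to $\partial\mathcal B$ and has length at most $a+b$.

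Apply Lemma 9 with $P=\hat re$ and $Q=\Psi(\hat p)$. It gives a point $x$ on the polygonal path whose image is within $\lambda(a,b)=\kappa\lambda$ of $P$ or $Q$. By (1), $x$ is within $D\lambda$ of $\hat x$ or $\hat p$. Since $\|x-x^*\|\le\epsilon_{\rm pre}+\epsilon_{\rm inn}$ and $\|\hat p-\hat x\|\le\epsilon_{\rm inn}$,

$$\|\hat x-x^*\|\le D\lambda+E.\tag{7}$$

**Projection error, second bound.** Write $\Psi(x')=te+z_\perp$ with $z_\perp\perp e$. If $t\le\hat r$, then $\|\Psi(x')-\hat re\|\le\|\Psi(x')-\tilde re\|$. If $t>\hat r$, then $t-\hat r\le2b$ by (6), and

$$\|\Psi(x')-\hat re\|\le\|z_\perp\|+2b\le\|\Psi(x')-\tilde re\|+2b.$$

In both cases, (1) gives $\|x'-\hat x\|\le D(\|x'-\tilde x\|+2\epsilon_{\rm inn})$. Since $\|\tilde x-x'\|+\|x'-x^*\|\le\epsilon_{\rm pre}$ and $D\ge1$,

$$\|\hat x-x^*\|\le DE.\tag{8}$$

**Bisection error.** Both $\hat x^k$ and $\hat x$ lie in $\mathcal K$. Thus (1) yields

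$$\|\hat x^k-\hat x\|\le\frac D\kappa\big(\hat r-r(s_l)\big),\qquad \tilde r\le\kappa\|\tilde x-\Phi(0)\|\le\kappa W.\tag{9}$$

For $\eta=0$, we have $\hat r-r(s_l)\le2^{-k}\tilde r$.

For $\eta>0$, the initial search interval has length

$$\int_0^{\tilde r}\frac{dt}{\sqrt{\tau^2+(t-1)^2}}\le2\operatorname{arsinh}\frac{\tilde r}{2\tau}=2^k\ln(1+\eta).$$

The inequality holds because, among intervals of length $\tilde r$, the one centered at $1$ maximizes the integral. The final interval therefore has length at most $\ln(1+\eta)$. Using $\cosh(\hat s-t)\le\exp(t)\cosh\hat s$ for $t\ge0$, and then (6), we obtain

$$\hat r-r(s_l)=\int_{s_l}^{\hat s}\tau\cosh s\,ds\le\eta\tau\cosh\hat s=\eta\sqrt{\tau^2+(\hat r-1)^2}\le\eta\tau+\eta b.$$

With $j=2^{k-1}$,

$$\tilde r/\tau=(1+\eta)^j-(1+\eta)^{-j}\ge\eta(1+\eta)^{j-1},$$

so $\eta\tau\le(1+\eta)^{1-j}\tilde r$.

In both cases, (9) gives $\|\hat x^k-\hat x\|\le D\epsilon^k_{\rm bis}$. Together with (7) and (8), this proves (4).

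### B.3 Run-time

The evaluation counts can be read from Algorithm 1. As in Liang et al. (2024), a forward or inverse INN pass costs $\mathcal O(mn^2)$. Grading adds a constant number of scalar operations per step. ∎

## Appendix C. Proof for Theorem 5

By scaling, assume $\lambda=1$. Write $a=\epsilon_{\rm pre}\le\pi/2$ and $b=\epsilon_{\rm inn}\le1$. Put $\mu=\gamma/10$, and take $\delta,M,v_*$ and the planar maps $\Gamma_t=(p_t,y_t)$ from Lemma 10. Items (i)–(vi) below refer to that lemma.

We embed these maps along a hidden direction, stretch one coordinate by nearly $D$, and show that queries rarely detect the hidden direction.

### C.1 Construction of the Mapping

Write $w=(\xi,v)\in\mathbb R^{n-1}\times\mathbb R$, and call $\xi$ the horizontal part. For a unit vector $u\in\mathbb R^{n-1}$, put $s=\langle\xi,u\rangle$ and

$$\Gamma_t^u(w)=\big(\xi+(p_t(s,v)-s)u,\ y_t(s,v)\big).$$

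This map acts as $\Gamma_t$ in one plane and as the identity on its orthogonal complement. By (i) and (ii), the distance $\Delta_t=\|\Gamma^u_t(w)-\Gamma^u_t(w')\|$ satisfies

$$\max\{|v-v'|,\ \|w-w'\|/M\}\le\Delta_t\le\|\xi-\xi'\|+M|v-v'|.\tag{10}$$

**Localization.** Let $R=M^2/\mu>10$, and define

$$\chi(\xi)=\min\{1,(2-\|\xi\|/R)_+\},\qquad\Lambda_u(w)=\Gamma^u_{\chi(\xi)}(w).$$

For any $w,w'$ and $t=\chi(\xi)$, item (i) and (10) give

$$\|\Lambda_u(w')-\Gamma_t^u(w')\|\le M\|w-w'\|/R\le\mu\Delta_t.$$

Hence

$$(1-\mu)\Delta_t\le\|\Lambda_u(w)-\Lambda_u(w')\|\le(1+\mu)\Delta_t.\tag{11}$$

Thus $\Lambda_u$ is bi-Lipschitz. Its image is closed, and is open by invariance of domain, so it is a homeomorphism of $\mathbb R^n$.

**Passing to the ball.** For $\rho>7R$, define

$$H(\xi,y)=\rho^{-1}\Big(\xi,\ y+\sqrt{\rho^2-\min\{\|\xi\|,7R\}^2}\Big).$$

The square-root term has Lipschitz constant $7R/\sqrt{\rho^2-49R^2}$. We can therefore fix $\rho$, independently of $n$ and $D$, so that $H$ has distortion at most $1+\mu$ and $\sqrt{\rho^2-49R^2}\ge3/\mu$.

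If $H(\xi,y)\in\mathcal B$, then $y\le0$. The converse holds when $\|\xi\|\le7R$ and $y\ge-3/\mu$.

Let $\Omega_u=(H\circ\Lambda_u)^{-1}(\mathcal B)$. Items (ii) and (iii) give $|p_t(s,v)|\le|s|$, so $\Lambda_u$ does not increase the norm of the horizontal part. Using (iv), we conclude that

$$w\in\Omega_u\ \Longrightarrow\ y_{\chi(\xi)}(s,v)\le0,\quad\text{with equivalence if }\|\xi\|\le7R\text{ and }v\ge-1.\tag{12}$$

**Stretching.** Set

$$A=(1-\mu)^4D,\qquad S(\xi,v)=(\xi,Av),\qquad\Phi_u=S\circ(H\circ\Lambda_u)^{-1}.$$

Choose $D_0\ge2/\mu$ so that $M^2/A^2\le\mu$ for all $D\ge D_0$. By (10) and the Cauchy–Schwarz inequality,

$$\frac{\|Sw-Sw'\|}{\sqrt{M^2+A^2}}\le\Delta_t\le\sqrt{1+M^2/A^2}\,\|Sw-Sw'\|.$$

Combined with (11), this bounds the distortion of $\Phi_u^{-1}$ on $\mathbb R^n$ by

$$\frac{(1+\mu)^2}{1-\mu}\,A\Big(1+\frac{M^2}{A^2}\Big)\le(1-\mu^2)^3D\le D.$$

### C.2 Construction of the Constraint Set

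Let $\beta$ equal $-b$ on $(-\infty,\delta]$, equal $b$ on $[2\delta,\infty)$, and interpolate linearly in between. Define

$$T_u(w)=\big(\xi+\chi(\xi/3)\min\{1,(1+v)_+\}\,\beta(s)\,u,\ v\big),\qquad\mathcal K_u=S(T_u^{-1}(\Omega_u)).$$

The map $T_u$ preserves each line parallel to $(u,0)$. Along such a line, its derivative is at least $1-b/(3R)>0$ almost everywhere. It is therefore a continuous bijection with bounded displacement, hence a homeomorphism.

The homeomorphism $ST_uS^{-1}$ takes $\mathcal K_u$ onto $\Phi_u(\mathcal B)$ and moves each point by at most $b$. Thus $\mathcal K_u$ is homeomorphic to $\mathcal B$, and

$$\mathrm{d_H}(\partial\mathcal K_u,\Phi_u(\partial\mathcal B))\le b.$$

**Reference objects.** Define $\Lambda_0(\xi,v)=(\xi,y_{\chi(\xi)}(0,v))$, which does not depend on $u$. By (i) and (iii), it maps each vertical line bijectively onto itself. Put

$$\Omega_0=(H\circ\Lambda_0)^{-1}(\mathcal B),\qquad\Phi_0=S\circ(H\circ\Lambda_0)^{-1},\qquad\mathcal K_0=S(\Omega_0\cap\{v\le0\}).$$

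Consider the open set

$$\mathcal V_u=\{(\xi,v):|\langle\xi,u\rangle|<\delta\ \text{ or }\ \|\xi\|>6R\}.$$

By (iii), $\Lambda_u=\Lambda_0$ on $\mathcal V_u$. Their inverses also agree there, since $\mathcal V_u$ is a union of vertical lines. We claim that

$$\mathcal K_u\cap\mathcal V_u=\mathcal K_0\cap\mathcal V_u.\tag{13}$$

Since $S$ preserves $\mathcal V_u$, it suffices to test $Sw$ for $w\in\mathcal V_u$.

1. Suppose $\|\xi\|>6R$ or $v\le-1$. Then $T_uw=w$, and $w\in\Omega_u$ if and only if $w\in\Omega_0$. Such membership forces $v\le0$; for $\|\xi\|>6R$, this follows from (12) and $y_0(s,v)=v/\mu$.
2. Suppose $\|\xi\|\le6R$ and $-1<v\le0$. By (iv) and (12), both $w$ and $T_uw$ lie in $\Omega_u$. Hence $Sw$ lies in both sets.
3. Suppose $\|\xi\|\le6R$ and $v>0$. Then $|s|<\delta$ and $Sw\notin\mathcal K_0$. If $\|\xi\|\le3R$, then $T_uw=(\xi-bu,v)\notin\Omega_u$ by (v) and (12). Otherwise, the horizontal part of $T_uw$ has norm above $2R$. There $\chi=0$ and $y_0=v/\mu>0$, so again $T_uw\notin\Omega_u$.

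This proves (13).

**Validity.** The point $(H\circ\Lambda_u)^{-1}(0)$ has the form $(0,v)$ with $y_1(0,v)=-\rho$. By (iv), $v\le2-\mu\rho\le-1$. This point lies in $\Omega_u$ and is fixed by $T_u$, so $\Phi_u(0)\in\mathcal K_u$.

**Prediction and objective.** Let $\tilde x=(0,Av_*)$ and $f(x)=\|x-\tilde x\|$. Neither depends on $u$, and $\tilde x\notin\mathcal K_u$ by (13).

Since $2\delta\le a$ and $a+b<R$, item (vi) and (12) give

$$T_u(au,v_*)=((a+b)u,v_*)\in\Omega_u.$$

Thus $(au,Av_*)$ is feasible, and every optimal solution is within $a$ of $\tilde x$.

**Constraint function.** Let $d_u$ and $g_0$ be the signed distance functions of $\mathcal K_u$ and $\mathcal K_0$, negative in the interiors. Choose a continuous $\omega:\mathbb R^n\to[0,1]$ that vanishes outside $\mathcal V_u$ and equals $1$ whenever $|s|\le\delta/2$ or $\|\xi\|\ge7R$. Put

$$g_u=\omega g_0+(1-\omega)d_u.$$

By (13), $\mathcal K_u=\{g_u\le0\}$. We have constructed an $(a,b,D)$-instance for each $u$.

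### C.3 Query Lower Bound

By (13), every feasible $x\in\mathcal V_u$ has non-positive last coordinate. Its distance from every optimal solution is therefore at least

$$Av_*-a\ge(1-7\mu)D-\pi/2>(1-\gamma)D.\tag{14}$$

Algorithm 1 searches along the vertical axis, which $\Phi_u$ preserves and which lies in $\mathcal V_u$. This proves the second assertion of the theorem.

For the first assertion, associate a vector $\xi$ with each query and with the output. It is the horizontal part of the point, multiplied by $\rho$ in the case of a query to $\Phi$. Say that the point *exposes* $u$ if

$$\|\xi\|\le7R\quad\text{and}\quad|\langle\xi,u\rangle|\ge\delta/2.$$

If a query does not expose $u$, then the queried function agrees with $\Phi_0$, $\Phi_0^{-1}$, or $g_0$, as appropriate, on a neighborhood of the query point.

Draw $u$ uniformly from the unit sphere of $\mathbb R^{n-1}$. For a fixed unit vector $z$ and $0\le t<1$, the spherical cap bound states that

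$$\Pr[\langle u,z\rangle\ge t]\le e^{-(n-1)t^2/2}$$

(Ball, 1997, Lemma 2.2). A fixed point thus exposes $u$ with probability at most $2e^{-c(n-1)}$, where $c=\delta^2/(392R^2)$.

Fix the method's random seed and run it, for at most $N$ queries, with answers from $\Phi_0,\Phi_0^{-1},g_0$. Its queries and output are then independent of $u$. Except with probability $2(N+1)e^{-c(n-1)}$, none of them exposes $u$. In that event, induction on the queries shows that the run on instance $u$ is identical. Its output lies in $\mathcal V_u$, so it is infeasible or has loss bounded below by (14).

Averaging over the seed and then choosing $u$ proves the first assertion. The constants $c$ and $D_0$ depend only on $\gamma$ and $b/a$. ∎

## Appendix D. Technical Lemmas

**Lemma 8 (Detour in a quadrant).** *Let $h,q\ge0$ and $\sqrt{h^2+q^2}\le b<L$. Suppose a path in $[0,\infty)^2$ runs from the vertical axis to the horizontal axis and stays at distance at least $L$ from $P=(0,-h)$ and $Q=(-q,0)$. Then its length is at least*

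$$b+L\arcsin(1-b^2/L^2).$$

**Proof.** Scale so that $L=1$. Increasing $h$ or $q$ preserves the distance condition. By continuity of the bound in $b$, we may therefore assume $h,q>0$ and $h^2+q^2=b^2$. Write

$$q=\sin\alpha=b\cos\phi,\qquad h=\sin\beta=b\sin\phi,\qquad\alpha,\beta,\phi\in(0,\pi/2).$$

Introduce orthonormal coordinates $(\sigma,\zeta)$ by

$$z=Q+\sigma(\cos\phi,-\sin\phi)+\zeta(\sin\phi,\cos\phi).$$

In these coordinates, $Q=(0,0)$, $P=(b,0)$, and the quadrant lies in $\{\zeta>0\}$. On this half-plane, define the continuous function

$$U=\begin{cases}\arctan(\sigma/\zeta),&\sigma\le0,\\ \sigma,&0\le\sigma\le b,\\ b+\arctan((\sigma-b)/\zeta),&\sigma\ge b.\end{cases}$$

The three pieces have gradient norms $1/\|z-Q\|$, $1$, and $1/\|z-P\|$. Hence the local Lipschitz constant of $U$ is at most $1$ at each point of the path. The length is therefore at least $U(\text{end})-U(\text{start})$.

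In the original coordinates, the starting point is $(0,y)$ with $y\ge\cos\alpha$. It has $\sigma=q\cos\phi-y\sin\phi\le b$. If $\sigma\le0$, then $U=\arctan(q/y)-\phi\le\alpha-\phi$. If $\sigma>0$, then $0<U=\sigma\le\sin(\alpha-\phi)$, which again gives $U\le\alpha-\phi$.

Exchanging the two axes replaces $(\alpha,\phi,U)$ by $(\beta,\pi/2-\phi,b-U)$. Thus $b-U(\text{end})\le\beta-\pi/2+\phi$. The length is consequently at least $b+\pi/2-\alpha-\beta$.

Finally,

$$0<1-b^2=1-\sin^2\alpha-\sin^2\beta=\cos(\alpha+\beta)\cos(\alpha-\beta).$$

Since $0<\cos(\alpha-\beta)\le1$, we get $\cos(\alpha+\beta)\ge1-b^2$. Hence $\pi/2-\alpha-\beta\ge\arcsin(1-b^2)$. ∎

**Lemma 9 (Detour to a sphere).** *Let $a>0$, $b\ge0$, $\|e\|=1$, and $0\le r\le\tilde r$. Let $P=re$, and let $Q\in\partial\mathcal B$ satisfy $\|P-Q\|\le b$. Every path of length at most $a+b$ from $\tilde re$ to $\partial\mathcal B$ comes within $\lambda(a,b)$ of $\{P,Q\}$.*

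**Proof.** Let $L$ be the distance from the path to $\{P,Q\}$. Since $\lambda(a,b)>b$, we may assume $L>b$. The endpoint $Z$ satisfies $\|Z-P\|>\|Q-P\|$ and $\|Z\|=\|Q\|$. Expanding the squares gives $\langle Z,e\rangle<\langle Q,e\rangle$.

Let $Q'=Q$ if $\langle Q,e\rangle\ge r$, and let $Q'=P$ otherwise. Write $z_\perp$ for the component of $z$ orthogonal to $e$. Put $h=\langle Q',e\rangle-r\ge0$ and $q=\|Q'_\perp\|$. Then $h^2+q^2\le b^2$, and

$$\langle Z,e\rangle<r+h<r+L\le\tilde r.$$

Stop the path when it first meets the hyperplane $\langle z,e\rangle=r+h$. Apply the $1$-Lipschitz map

$$z\mapsto\big(\|z_\perp\|,\ \langle z,e\rangle-r-h\big).$$

The resulting path joins the two axes within the first quadrant. The image of $z$ has distance $\|z-P\|$ from $(0,-h)$, and distance at least $\|z-Q'\|$ from $(-q,0)$. Lemma 8 gives

$$a+b\ge b+L\arcsin(1-b^2/L^2).$$

By the monotonicity of the left side of (3), $L\le\lambda(a,b)$. ∎

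**Lemma 10 (Extremal planar maps).** *Let $\lambda(a,b)=1$ and $0<\mu<1/10$. There exist $\delta\in(0,a/2]$, $M\ge1$, $v_*\ge1-3\mu$, and homeomorphisms $\Gamma_t=(p_t,y_t)$ of $\mathbb R^2$, for $t\in[0,1]$, such that:*

- *(i) $\Gamma_t$ and $\Gamma_t^{-1}$ are $M$-Lipschitz, and $\sup\|\Gamma_t-\Gamma_{t'}\|\le M|t-t'|$;*
- *(ii) each $\Gamma_t(\cdot,v)$ is $1$-Lipschitz, as is the second coordinate of $\Gamma_t^{-1}$;*
- *(iii) $\Gamma_0(s,v)=(s,v/\mu)$ everywhere, and $\Gamma_t(s,v)=(s,y_t(0,v))$ for $|s|\le\delta$;*
- *(iv) $(v-2)/\mu\le y_t(s,v)\le v/\mu$;*
- *(v) $y_t(s-b,v)>0$ whenever $|s|\le\delta$ and $v>0$;*
- *(vi) $y_1(a+b,v_*)\le0$.*

**Proof.** We parametrize the level curves of a modified distance function by arc length.

**Level curves.** Put $L=1-\mu$ and $h=Lb/\sqrt2$. Let $d$ be the distance to the convex set

$$\mathcal C=\{(p,y):p\le0,\ y\le0,\ p+y\le-h\}.$$

The function $d$ is convex, $1$-Lipschitz, and non-decreasing in each coordinate.

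Choose a smooth $\vartheta:[0,\infty)\to[0,2]$ that vanishes near $0$, is convex on $[0,1]$, and is constant on $[2,\infty)$. Require $0\le\vartheta'\le1-\mu$, with $\vartheta'=1-\mu$ on $[\mu,1]$. Set

$$v_*=\vartheta(L)\ge(1-\mu)(1-2\mu)\ge1-3\mu,\qquad F_t(p,y)=\mu y+t\,\vartheta(d(p,y)).$$

Then $F_t$ is $1$-Lipschitz, $\partial_yF_t\ge\mu$, and $\partial_pF_t\ge0$. The gradient of $\vartheta\circ d$ is $(\vartheta'(d)/d)(\mathrm{id}-\mathrm{Proj}_{\mathcal C})$, extended by zero on $\mathcal C$. It is bounded and Lipschitz. Moreover, $\partial_pF_t=0$ for $|p|\ge2$, since $d\ge2$ for $p\ge2$ and $d=y_+$ for $p\le-h$.

Each level set $\{F_t=v\}$ is therefore a non-increasing graph $y=Y_t(p,v)$ over $\mathbb R$. The function $Y_t$ is jointly Lipschitz in $(p,v,t)$. Its slope $-\partial_pF_t/\partial_yF_t$ is bounded, jointly Lipschitz, and zero for $|p|\ge2$. It follows that the signed arc length

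$$\ell_t(p,v)=\int_0^p\sqrt{1+(\partial_pY_t(p',v))^2}\,dp'$$

is jointly Lipschitz. Since $\partial_p\ell_t\ge1$, its inverse in $p$ is jointly Lipschitz as well.

Let $\psi_t(s,v)$ be the point of $\{F_t=v\}$ at signed arc length $s$ from the vertical axis. This map is jointly Lipschitz in $(s,v,t)$. Its inverse $(p,y)\mapsto(\ell_t(p,F_t(p,y)),F_t(p,y))$ is Lipschitz uniformly in $t$.

**Inserting a flat strip.** Choose $0<\delta\le\mu a$, also requiring $2\delta\le\mu b$ if $b>0$. Write $[s]=\max\{-\delta,\min\{s,\delta\}\}$, and define

$$\Gamma_t(s,v)=\psi_t(s-[s],v)+([s],0).$$

Since $\psi_t$ preserves the sign of the first coordinate,

$$\Gamma_t^{-1}(p,y)=\psi_t^{-1}(p-[p],y)+([p],0).$$

These formulas prove (i) for a suitable $M$. Each curve $\Gamma_t(\cdot,v)$ has unit speed, and the second coordinate of $\Gamma_t^{-1}$ is $F_t(p-[p],y)$. This proves (ii). Item (iii) follows from the definition, and (iv) follows from $0\le\vartheta\le2$.

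**Proof of (v).** Let $|s|\le\delta$, $v>0$, and $\sigma=(s-b)-[s-b]$. If $b=0$, then $\sigma=0$. Otherwise, $\sigma\le2\delta-b\le-Lb$. In both cases, $\sigma\le-\sqrt2h$.

Suppose $\psi_t(\sigma,v)$ has non-positive height. The level arc from this point to the vertical axis then lies in $\{p\le0,\ y\le0\}$. It avoids $\mathcal C$, where $F_t\le0$. So it lies in the triangle

$$\{p\le0,\ y\le0,\ p+y>-h\}.$$

For $h=0$, this set is empty, a contradiction. For $h>0$, we have $\nabla d=(1,1)/\sqrt2$ on it, so the arc has slope in $[-1,0]$. Its horizontal extent is less than $h$. Hence $|\sigma|<\sqrt2h$, again a contradiction.

**Proof of (vi).** Consider

$$\mathcal A=\{(p,y):F_1(|p|,|y|)\le v_*\},\qquad\mathcal A'=\{(p,y):d(|p|,|y|)\le L\}.$$

Since $\vartheta>v_*$ on $(L,\infty)$, we have $\mathcal A\subseteq\mathcal A'$. Both sets are compact. They are convex because $d(|p|,|y|)$ is convex and $\vartheta$ is convex and non-decreasing on $[0,L]$. Both contain the origin in their interiors, since $d(0,0)=Lb/2<L$.

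In the first quadrant, $\partial\mathcal A'$ consists of a segment of length $\sqrt2h$ and two arcs of radius $L$. The arcs are centered at $(-h,0)$ and $(0,-h)$, and each spans the angle $\pi/4-\arcsin(h/L)$. By (3) and the identity in (5), the total length is

$$Lb+L\Big(\frac\pi2-2\arcsin\frac b{\sqrt2}\Big)=L(a+b).$$

Perimeter is monotone under inclusion of planar convex bodies. By symmetry, the first-quadrant part of $\partial\mathcal A$ thus has length at most $L(a+b)$. This part is the arc of $\{F_1=v_*\}$ from the vertical axis to the horizontal axis.

Since $a+b-\delta\ge L(a+b)$ and the level graph is non-increasing, $\psi_1(a+b-\delta,v_*)$ has non-positive height. This is (vi). ∎

## References

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, pages 1–58, 1997.

Y. Carmon and O. Hinder. Making SGD parameter-free. In *Conference on Learning Theory*, 2022.

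M. Chzhen and P. L. Donti. Improving feasibility via fast autoencoder-based projections. arXiv:2604.03489, 2026.

P. L. Donti, D. Rolnick, and J. Z. Kolter. DC3: A learning method for optimization with hard constraints. In *International Conference on Learning Representations*, 2021.

A. Goertzen, K. Alim, Y. Min, and N. Azizan. HardNet++: Nonlinear constraint enforcement in neural networks. arXiv:2604.19669, 2026.

E. Liang and M. Chen. Efficient bisection projection to ensure neural-network solution feasibility for optimization over general set. In *International Conference on Machine Learning*, PMLR 267:37071–37099, 2025.

E. Liang, M. Chen, and S. H. Low. Low complexity homeomorphic projection to ensure neural-network solution feasibility for optimization over (non-)convex set. In *International Conference on Machine Learning*, 2023.

E. Liang, M. Chen, and S. H. Low. Homeomorphic projection to ensure neural-network solution feasibility for constrained optimization. *Journal of Machine Learning Research*, 25(329):1–55, 2024.

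C. Liu, E. Liang, and M. Chen. Fast projection-free approach (without optimization oracle) for optimization over compact convex set. In *Advances in Neural Information Processing Systems*, 2025.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

H. T. Nguyen and P. L. Donti. FSNet: Feasibility-seeking neural network for constrained optimization with guarantees. In *Advances in Neural Information Processing Systems*, 2025.

P. J. Schneider and D. Kuhn. Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461, 2026.

J. Tordesillas, J. P. How, and M. Hutter. RAYEN: Imposition of hard convex constraints on neural networks. arXiv:2307.08336, 2023.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.
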